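\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SN}{\mathit{SN}}
\newcommand{\TN}{\mathit{TN}}

\title{Bounded-Degree Opinion Diffusion is Universal\\ with Sixteen One-Way Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under synchronous majority updates, a finite undirected network reaches period one or two in polynomial time, whereas convergence of directed networks is PSPACE-complete. We show that a single defect of constant size in a sparse network is enough to cause this difference. Every automata network with a bounded alphabet, on a connected graph of bounded degree, can be simulated by an unweighted majority network that has a constant number of agents per vertex and is undirected except for sixteen edges at one vertex. The slowdown is exponential in the distance from that vertex, and this is unavoidable. We deduce that convergence from a given labelling and convergence from all labellings are both PSPACE-complete for networks with sixteen one-way edges whose bandwidth, and hence degree, is bounded by a large constant. For degree at most three, the first problem is fixed-parameter tractable in the number of one-way edges.
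\end{abstract}

\section{Introduction}

In the basic model of opinion diffusion, each agent holds one of two opinions, and all agents repeatedly and simultaneously adopt the majority opinion of those who influence them. The behaviour of this model depends on whether influence is mutual. If it is, the process reaches a fixed point or a cycle of length two \citep{GO80,PS83}, and does so in polynomially many steps \citep{GFP85}. If it is not, then by the work of \citet{CLPT20} it is PSPACE-complete to decide whether the process converges, either from given opinions or from all of them.

Their reduction is directed throughout. Each gate of a circuit listens to its inputs and is ignored by them. This leaves open what is responsible for the hardness. Does influence have to be one-sided wherever the computation takes place, or only somewhere in the network?

In a sparse network one would expect a few unreciprocated links to matter only nearby. The undirected process spends a finite supply of potential, and a bounded number of one-way edges can replenish it only at a bounded rate. If degrees are bounded, there are also no hubs to distribute it. In fact, as we shall see, the long-run rate at which an agent departs from period two decays exponentially with its distance from the one-way edges. Nevertheless, this remaining activity suffices for arbitrary computation, at any distance.

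\paragraph{Our contribution.}
We work in exactly the model of \citet{CLPT20}: simple graphs and plain majority, with no weights, negative influence, individual thresholds or update schedule.

Our main result removes direction from a network while preserving its shape. Take any automata network with a bounded alphabet on a connected graph of bounded degree, finite or infinite. We replace each vertex by a group of constantly many agents and connect only groups of adjacent vertices. The resulting social network simulates the given system. All its edges are reciprocated except sixteen, which lie in one group of our choice (Theorem~\ref{th:sim}). The slowdown is exponential in the distance from this group, as it must be (Proposition~\ref{p:speed}).

The construction also controls all unintended initial opinions. As a result, both problems of \citet{CLPT20} remain PSPACE-complete on networks that are undirected apart from sixteen edges and that have bounded bandwidth, and hence bounded degree and treewidth (Theorem~\ref{th:hard}). Such networks can have period $2^{\Omega(n)}$, and on one infinite strip of this kind it is undecidable whether an agent ever settles (Corollary~\ref{c:long}). Our bounds on degree and bandwidth are large absolute constants, which we have not optimised.

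We complement this with two tractable cases. The period-two theorem continues to hold if the one-way edges form a forest. In networks of degree at most three, convergence from a given labelling is fixed-parameter tractable in the number of one-way edges.

\paragraph{Related literature.}
\begin{description}
\item[Undirected Networks] The time needed to reach period two is studied in detail by \citet{KMN15}. Predicting an opinion is possible in polynomial time, and is P-complete already on the square grid \citep{MR26}. In infinite graphs of bounded degree and subexponential growth, each agent still has eventual period at most two \citep{Moran95,GH00}. Our construction shows that sixteen one-way edges can destroy this property at all distances, even under linear growth.

\item[Local Perturbations] \citet{HC17} study the periods that arise when one agent of an undirected threshold network follows a different rule. In our networks all agents follow the same rule.

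\item[Structural Restrictions] The networks of \citet{CLPT20} have bounded in-degree, but unbounded out-degree and unboundedly many one-way edges. \citet{EGHK23} prove hardness at constant treewidth for systems with general Boolean rules. We know of no earlier hardness result for majority networks in which both the degree and the number of one-way edges are bounded.
\end{description}

\paragraph{Related computational models.}
Symmetric networks are known to compute when they are given an additional resource. One such resource is an update schedule imposed on all nodes \citep{GMST16,RT21}. Another is exponentially large weights, with which \citet{Orponen96} lets a clock subnetwork drive a symmetric simulation of an asymmetric network; \citet{SOA00} use an external oscillator for analog networks. We borrow the idea of a driving clock. The use of several clock phases to direct signals through reciprocal couplings goes back to parametron logic \citep{Goto59}. We also use the synchroniser of \citet{Nakamura74}, and we adapt the dual rail encoding and the alarm from \citet{CLPT20}. Our main new ingredient is an undirected \emph{gear}, which turns a weak, fast clock into a strong, slow one. It allows one clock of constant size to drive a network of any size.

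\paragraph{Paper structure.}
Section~\ref{s:model} fixes the model. Section~\ref{s:restr} proves limits on what one-way edges can do. Section~\ref{s:main} contains the simulation and the hardness results, and Section~\ref{s:concl} lists open questions.

\section{Opinion Diffusion}\label{s:model}

\paragraph{Social Networks.}
A \emph{social network} $\SN=(N,E)$ is a directed graph without loops or parallel edges. It is finite, with $n=|N|$ agents, unless we say otherwise. If $(u,v)\in E$, then $u$ is an \emph{influencer} of $v$. This edge is \emph{one-way} if $(v,u)\notin E$. To \emph{join} two agents means to add the edges in both directions.

Degrees and distances refer to the underlying undirected graph. The \emph{bandwidth} is at most $b$ if the agents can be numbered $1,\dots,n$ so that the numbers of adjacent agents differ by at most $b$. The degree is then at most $2b$.

\paragraph{Opinion Diffusion Protocol.}
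A \emph{labelling} gives each agent an opinion in $\{0,1\}$. We call agents with opinion $1$ \emph{active}.

\begin{definition}[Run]
In one step, all agents who disagree with strictly more than half of their influencers change their opinion. The \emph{run} from a labelling is the sequence of labellings obtained by repeating this step. It \emph{converges} if it is eventually constant.
\end{definition}

Exchanging $0$ and $1$ throughout a run gives another run.

\paragraph{Simulation.}
An \emph{automata network} $F$ consists of an undirected graph $G$, whose vertices we call \emph{sites}, a finite alphabet $\Sigma$, and a rule $f_g$ for each site $g$. A configuration $x$ assigns a letter $x_g$ to each site. The letter $F(x)_g$ is obtained by applying $f_g$ to the letters of $g$ and its neighbours. Cellular automata and directed social networks are examples.

A network is \emph{laid out over $G$ with width $c$} if its nodes are partitioned into groups $V_g$ of size at most $c$, one for each site, and every edge lies inside a group or between the groups of adjacent sites.

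\begin{definition}[Simulation]\label{d:sim}
A social network laid out over $G$ \emph{simulates} $F$ if each site $g$ has an encoding of letters as labellings of $V_g$, and a decoding of labellings of $V_g$ as elements of $\Z_4\times\Sigma$, with the following property. In the run from the encoding of any configuration $x$, the values decoded at $g$, with consecutive repetitions deleted, are
\[
(\tau \bmod 4,\ F^{\tau}(x)_g),\qquad \tau=0,1,2,\dots
\]
\end{definition}

\section{Graph Restrictions}\label{s:restr}

We begin with an edge-by-edge form of the classical potential argument \citep{GO80,GFP85}. In this section only, write the opinion of $v$ at time $t$ as $s_t(v)\in\{-1,1\}$. Let $I(v)$ consist of the influencers of $v$, together with $v$ itself if their number is even. Then $|I(v)|$ is odd, and $s_{t+1}(v)$ is the sign of $\sum_{u\in I(v)}s_t(u)$.

Say that $v$ \emph{moves} at time $t$ if $s_{t+1}(v)\ne s_{t-1}(v)$. If there is a time at which nobody moves, the run has period at most two from then on. Fix $T\ge1$, let $\mu(v)$ be the number of moves of $v$ at times $1,\dots,T$, and define the integers
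\[
J(v,u)=\frac12\sum_{t=1}^{T}\bigl(s_{t+1}(v)-s_{t-1}(v)\bigr)\,s_t(u).
\]

\begin{lemma}\label{l:J}
For all agents $u$ and $v$:
\[
\textup{(a) } |J(v,u)|\le\mu(v);\qquad
\textup{(b) } \sum_{w\in I(v)}J(v,w)\ge\mu(v);\qquad
\textup{(c) } |J(v,u)+J(u,v)|\le2 .
\]
In particular, $|J(v,v)|\le 1$.
\end{lemma}

\begin{proof}
A move of $v$ at time $t$ contributes $s_{t+1}(v)s_t(u)$ to $J(v,u)$, and other times contribute nothing. This gives (a), and (b) follows from the update rule. The sum in (c) telescopes to $(p_T-p_0)/2$, where $p_t=s_{t+1}(v)s_t(u)+s_{t+1}(u)s_t(v)$.
\end{proof}

\begin{proposition}\label{p:forest}
If the one-way edges, with their directions ignored, form a forest, then every run reaches period at most two within $O(n(|E|+n))$ steps.
\end{proposition}

\begin{proof}
Fix an agent $v^*$ and root the trees so that $v^*$ is nobody's child. Sum (b) over all agents. By (c), each joined pair contributes at most $2$, and each term $J(v,v)$ at most $1$. By (a) and (c), a one-way edge contributes at most $\mu(w)+2$, where $w$ is its child endpoint. Hence
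$\sum_v\mu(v)\le 2|E|+n+\sum_{w\ne v^*}\mu(w)$.
So $\mu(v^*)\le2|E|+n$ for every $v^*$ and every $T$.
\end{proof}

\begin{proposition}\label{p:three}
In a network of degree at most three with $k$ one-way edges, every run repeats a labelling within $O(2^{6k}n^2)$ steps.
\end{proposition}

\begin{proof}
Suppose that $s_0,\dots,s_{T}$ are distinct. There are at most $3n$ ordered pairs $(v,u)$ of joined agents. For each, by (c), at most two half-integers lie between $J(v,u)$ and $-J(u,v)$. So there is a half-integer $h$ with $1<h<6n+2$ such that, for all these pairs, $J(v,u)>h$ holds exactly when $J(u,v)<-h$. Draw an \emph{arrow} from $u$ to $v$ in this case.

Call an agent \emph{ordinary} if it meets no one-way edge. Suppose that an ordinary agent $v$ has an outgoing arrow, so that $J(v,u)<-h$ for some $u\in I(v)$. By (b), $|I(v)|=3$. By (a) and (b), both other members $w$ of $I(v)$ satisfy $J(v,w)>h$. Neither is $v$ itself, so $v$ has two incoming arrows. Thus every ordinary agent that meets an arrow has more incoming than outgoing arrows. At most $2k$ agents are not ordinary, and each of them has at most two outgoing arrows. Hence at most $4k$ ordinary agents meet an arrow.

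An ordinary agent that meets no arrow has $\mu(v)\le3h$ by (b). So, apart from at most $6k$ exceptions, the agents make $O(n^2)$ moves in total. During an interval without any of these moves, the labelling is determined by the parity of the time and the opinions of the exceptions. Such an interval therefore has length at most $2^{6k+1}$.
\end{proof}

In both cases convergence can be decided by running the protocol. For larger degrees we obtain only a speed limit. Its proof uses exponentially decaying weights, as in \citet{Moran95} and \citet{GH00}.

\begin{proposition}\label{p:speed}
Consider a network of degree at most $\Delta$ with $k$ one-way edges. If $v$ is at distance at least $r$ from all their endpoints, then
\[
\mu(v)\le 2(|E|+n)+2k\Bigl(1-\frac1{2\Delta}\Bigr)^{r}\,T .
\]
\end{proposition}

\begin{proof}
Put $z=1-1/(2\Delta)$, $\gamma(u)=z^{\mathrm{dist}(u,v)}$ and $\gamma(u,w)=\min\{\gamma(u),\gamma(w)\}$. For adjacent $u,w$ we have $0\le\gamma(u)-\gamma(u,w)\le\gamma(u)/(2\Delta)$. So (a) and (b) give
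\[
\sum_{w\in I(u)}\gamma(u,w)J(u,w)\ge\tfrac12\gamma(u)\mu(u).
\]
Sum over $u$. The right side is at least $\mu(v)/2$. On the left, the joined pairs and the terms with $w=u$ contribute at most $|E|+n$ by (c). Each one-way edge contributes at most $z^rT$ by (a).
\end{proof}

\section{The Complexity of Checking Convergence}\label{s:main}

We study the two problems introduced by \citet{CLPT20}.

\begin{quote}
\textsc{Convergence}:\\
\textit{Input:} A social network and a labelling.\\
\textit{Output:} Is the run from this labelling convergent?
\end{quote}

\begin{quote}
\textsc{Convergence guarantee}:\\
\textit{Input:} A social network.\\
\textit{Output:} Does the network have a non-convergent run?
\end{quote}

Both are in PSPACE, since it suffices to follow a run for $2^n$ steps. One construction will give all of the following results.

\begin{theorem}\label{th:sim}
For every $d$ and every finite alphabet $\Sigma$ there is a constant $c$ with the following property. Let $F$ be an automata network over $\Sigma$ on a connected, finite or infinite graph $G$ of degree at most $d$, and let $\rho$ be a site. Then $F$ is simulated by a social network that is laid out over $G$ with width $c$ and has exactly sixteen one-way edges, all inside $V_\rho$. If every site is within distance $r$ of $\rho$, then every site reaches step $\tau$ of the simulation by time $c^{\,r+1}\tau$.
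\end{theorem}

\begin{theorem}\label{th:hard}
There is a constant $b$ such that \textsc{Convergence} and \textsc{Convergence guarantee} are PSPACE-complete for social networks with sixteen one-way edges and bandwidth at most $b$.
\end{theorem}

\begin{corollary}\label{c:long}
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are arbitrarily large social networks of bounded bandwidth, with sixteen one-way edges, that have runs of eventual period $2^{\Omega(n)}$.
\item There is a social network with sixteen one-way edges, laid out with bounded width over the infinite path $0,1,2,\dots$ and eventually periodic along it, for which the following problem is undecidable: given an eventually periodic labelling, is the opinion of a certain fixed agent eventually constant?
\end{enumerate}
\end{corollary}

The exponential dependence on $r$ in Theorem~\ref{th:sim} is necessary. A group cannot pass through three different decoded values unless one of its agents moves. So, by Proposition~\ref{p:speed}, in any finite layout of bounded width with sixteen one-way edges inside $V_\rho$, a site at distance $r$ from $\rho$ needs $2^{\Omega(r)}$ steps per simulated step in the long run.

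\subsection{Ingredients for the hardness proofs}

Throughout, $d$ and $\Sigma$ are fixed, and a \emph{constant} may depend on them only. We first build a \emph{threshold network}. This is a directed graph as before, except that each node has a non-negative integer threshold, and is active at time $t+1$ exactly when at least that many of its influencers are active at time $t$. Lemma~\ref{l:alarm} will remove the thresholds.

Each site will contain a gear and a processor. The gear is driven by the gear of a neighbouring site, or by a motor in the case of $\rho$. It drives the processor and the gears further from $\rho$.

\paragraph{Clocks.}
A \emph{clock} is a set of nodes, each with a \emph{colour} in $\Z_4$. It \emph{shows} the integer $q$ if its active nodes are exactly those of colours $q$ and $q-1$ modulo $4$. It \emph{runs with pace $\Lambda$} if it shows $q(t)$ at time $t$, where $q(t+1)-q(t)\in\{0,1\}$ and no value is taken more than $\Lambda$ times. A maximal time interval on which $q(t)\equiv\lambda \pmod 4$ is a \emph{phase}~$\lambda$. Four consecutive phases form a \emph{cycle}.

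\paragraph{Gears.}
A gear is attached to a clock of eight \emph{inputs}, two of each colour. It provides a clock of $4D$ \emph{outputs}, $D$ of each colour, where the constant $D\ge1$ will be chosen later. The threshold of every node of a gear is a strict majority of its influencers. Put $R=4D+7$. Since $R$ is odd, $2R\equiv2\pmod 4$.

The first part of the gear is a ring of \emph{teeth}, indexed by $j\in\Z_{4R}$.
\begin{itemize}
\item For even $j$ there is one tooth. It is joined to both inputs of colour $j \bmod 4$.
\item For odd $j$ there are two teeth. The first is joined to the first input of colour $j\bmod 4$, and the second to the second.
\item Any two teeth with consecutive indices are joined.
\end{itemize}
The teeth are \emph{in position $i$} if the active ones are exactly those with indices $i-2R+1,\dots,i$. Each input is joined to $R$ teeth, whose indices form a residue class modulo $4$. Hence:
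\begin{equation}\label{e:balance}
\text{in every position, $(R-1)/2$ or $(R+1)/2$ of the $R$ teeth joined to an input are active.}
\end{equation}
So the ring, however long it is, acts on each input with the net force of a single agent.

The second part consists of four \emph{chains}. Define even integers $\ell_a$, for $a\in\Z$, by $\ell_0=0$, $\ell_1=R-1$ and $\ell_{a+2}=\ell_a+2R$. Let $\varphi(i)=\max\{a:\ell_a\le i\}$, and note that $\varphi(-1)=-1$. For $a\in\{0,1,2,3\}$, \emph{segment} $a$ consists of the $2D+3$ teeth with indices $\ell_a,\ell_a-2,\dots,\ell_a-(R-3)$. The four segments are disjoint. Chain $a$ consists of:
\begin{itemize}
\item a \emph{trigger}, joined to the teeth $\ell_a$, $\ell_a-2$ and $\ell_a-4$;
\item two \emph{relays}, each joined to the trigger and to its own $D$ of the remaining $2D$ teeth of the segment;
\item the $D$ outputs of colour $a$, each joined to both relays.
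\end{itemize}
An output may have further influencers outside the gear. Its \emph{load} is the number of active ones minus the number of inactive ones. The gear is \emph{at rest} if the teeth are in position $-1$ and, for each $a$, all of chain $a$ agrees with tooth $\ell_a$.

\begin{lemma}\label{l:gear}
Suppose that the inputs run with pace $\Lambda$, showing $q(t)$, that the teeth start in position $q(0)$ or $q(0)-1$, and that all loads always lie in $\{-1,0,1\}$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item at time $t+1$ the teeth are in position $q(t)$;
\item from some time on, the outputs show $\varphi(q(t-4))$ at time $t$ and run with pace $(R+1)\Lambda$.
\end{enumerate}
If $q(0)=-1$ and the gear starts at rest, then \textup{(b)} holds from time $0$, with $q(t)=-1$ for $t<0$.
\end{lemma}

\begin{proof}
(a) By induction, at time $t$ the teeth are in position $q$ or $q-1$, where $q=q(t)$. A tooth of index $j$ has three sets of influencers of equal size: the teeth of index $j-1$, the teeth of index $j+1$, and its inputs. For odd $j$ the sets have size one and there is no other influencer. For even $j$ they have size two and there is at most one other influencer. In both cases, two sets that agree form a strict majority.

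Let $e=(q-j)\bmod 4R$, and suppose that $0\le e<2R$. The teeth of index $j-1$ are active if $e\le2R-2$. Those of index $j+1$ are active if $e\ge2$. The inputs are active if $e\in\{0,1,2R-1\}$, because $2R-1\equiv1\pmod4$. So at least two sets are active, and the tooth is active at time $t+1$. Replacing $j$ by $j+2R$ complements all three sets, so the remaining teeth are inactive at time $t+1$.

(b) By the bound on the loads, the outputs of a chain copy its relays whenever these agree. If the whole of chain $a$ agrees with tooth $\ell_a$, then it does not change. Indeed, the trigger is supported by that tooth and both relays, which are three of its five influencers. Each relay is supported by the trigger and the outputs, which are $D+1$ of its $2D+1$ influencers.

Now let tooth $\ell_a$ take a new value at time $t$, so that the position has just reached $\ell_a$ modulo $2R$. The position grows by at most one per step. Hence the whole segment has the new value at times $t$, $t+1$ and $t+2$. Whatever the state of the chain, the trigger has the new value from time $t+1$, the relays from time $t+2$, and the outputs at time $t+3$. The chain then agrees with tooth $\ell_a$ until the next change of that tooth. If the whole chain had the old value at time $t$, then the relays still have it at time $t+1$, and the outputs keep it up to time $t+2$.

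So the outputs of colour $a$ eventually repeat tooth $\ell_a$ with a delay of three steps, and they do so from the start if the gear starts at rest. In position $i$, this tooth is active exactly when $i\in[\ell_a,\ell_{a+2})$ modulo $4R$, that is, when $\varphi(i)\equiv a$ or $a+1\pmod 4$. With (a), this gives the formula. The pace follows from $\ell_{a+1}-\ell_a\in\{R-1,R+1\}$. When the gear starts at rest, the first phase lasts at most $\Lambda+4\le(R+1)\Lambda$ steps.
\end{proof}

\paragraph{The motor.}
The \emph{motor} is a clock with two nodes of each colour. For each $a\in\Z_4$ it has a one-way edge from each node of colour $a$ to each node of colour $a+1$. These sixteen edges are the only one-way edges in our construction. The motor nodes use strict majority and serve as the inputs of one gear. Suppose that the motor shows $q$ and the teeth of this gear are in some position. By~\eqref{e:balance}, each motor node then copies its two predecessors, so the motor shows $q+1$ one step later.

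\paragraph{Gates.}
We describe processors in terms of \emph{gates}, which are connected by undirected links with bounded integer weights of either sign. A gate $v$ has a value $y_v\in\{0,1\}$, a \emph{layer} $\lambda\in\Z_4$ and a threshold $\theta_v$. Let $\sigma_v$ be the weighted sum of the values of the gates linked to $v$. Choose an even constant $H$ such that $|\sigma_v-\theta_v|<H$ for all gates and all values. Write $\kappa_a\in\{0,1\}$ for the state of the outputs of colour $a$ at the site of $v$. The next value of $v$ is to be $1$ exactly when
\begin{equation}\label{e:gate}
\sigma_v+3H\,y_v+2H(\kappa_{\lambda-1}+\kappa_\lambda)\ \ge\ \theta_v+4H .
\end{equation}
The sum $\kappa_{\lambda-1}+\kappa_\lambda$ equals $2$ in phase $\lambda$, equals $1$ in phases $\lambda\pm1$, and equals $0$ in phase $\lambda+2$. So~\eqref{e:gate} has the following meaning.
\begin{itemize}
\item In phase $\lambda$ the gate \emph{evaluates}: its next value is $1$ exactly when $y_v=1$ or $\sigma_v\ge\theta_v$.
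\item In phases $\lambda\pm1$ it keeps its value.
\item In phase $\lambda+2$ it is reset to $0$.
\end{itemize}
Consequently, once the clock has run for a cycle, each layer $\lambda$ begins its evaluation with all values $0$. Throughout this evaluation, layer $\lambda-1$ of the same site is constant and layer $\lambda+1$ is $0$.

We realise gates by unweighted nodes, using dual rails. Let the constant $C$ exceed $3H$ and all absolute weights. Replace each gate $v$ by \emph{copies} $(v,\varepsilon,i)$, where $\varepsilon\in\{+,-\}$ and $i\in\Z_C$.
\begin{itemize}
\item For a link of weight $w$ between $u$ and $v$, join $(u,\varepsilon,i)$ to $(v,\varepsilon\cdot\operatorname{sign}w,j)$ whenever $(i+j)\bmod C<|w|$.
\item Join $(v,\varepsilon,i)$ to $(v,\varepsilon,i\pm j)$ for $1\le j\le 3H/2$.
\item Join each positive copy to $2H$ outputs of each of the colours $\lambda-1$ and $\lambda$. Join each negative copy to $2H$ outputs of each of the other two colours. No output is used twice.
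\end{itemize}
The copies are \emph{consistent} if, for each gate $v$, the positive copies have a common value $y_v$ and the negative copies have value $1-y_v$. Suppose that this holds and that the outputs show some integer. Then the number of active influencers of $(v,+,i)$ is the left side of~\eqref{e:gate} plus the total absolute weight of the negative links at $v$. The number of inactive influencers of $(v,-,i)$ is the same. We can therefore choose the thresholds of the copies so that they remain consistent and follow~\eqref{e:gate}.

\paragraph{Processors.}
Clocks at different sites run at very different speeds, so the sites have to wait for each other. A \emph{record} is an element of $\Z_4\times\Sigma\times\Sigma$. Its entries are a \emph{counter}, a \emph{current} letter and a \emph{previous} letter. Put $W=d+1$. The processor of site $g$ has the following gates, where $m$ ranges over records, $g'$ over the neighbours of $g$, and $P$ over all subsets of layer $0$ of this processor.

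\begin{center}
\begin{tabular}{cllc}
Layer & Gate & Linked to & Threshold\\ \hline
$0$ & $[0,m]$ & $[3,m]$, with weight $W$ & $W$\\
$0$ & sensor $[g',m]$ & $[0,m]$ and $[2,m]$ of site $g'$, with weight $1$ & $1$\\
$1$ & $[P]$ & all of layer $0$, with weight $W$ on $P$ and $-W$ elsewhere & $W|P|$\\
$2$ & $[2,m]$ & all $[P]$ with $\mathrm{next}(P)=m$, with weight $W$ & $W$\\
$3$ & $[3,m]$ & $[2,m]$, with weight $W$ & $W$
\end{tabular}
\end{center}

Each link is listed once and acts in both directions. To define $\mathrm{next}(P)$, suppose first that $P$ contains exactly one gate $[0,m]$, with $m=(\tau,\alpha,\alpha')$. Call $P$ \emph{ready} if, for every neighbour $g'$, it contains exactly one sensor $[g',m']$, and the counter of $m'$ is $\tau$ or $\tau+1$. Let $\beta_{g'}$ be the current letter of $m'$ in the first case and its previous letter in the second. Put
\[
\mathrm{next}(P)=
\begin{cases}
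\bigl(\tau+1,\ f_g(\alpha,(\beta_{g'})_{g'}),\ \alpha\bigr)&\text{if $P$ is ready,}\\
m&\text{otherwise.}
\end{cases}
\]
In the first case we say that the site \emph{advances}. For all other sets $P$, let $\mathrm{next}(P)$ be an arbitrary fixed record.

A site \emph{displays} $m$ when its gate $[0,m]$ or $[2,m]$ has value $1$. Each of these gates is linked to at most $d<W$ sensors of other sites, so those sensors never affect its evaluation.

Suppose that all copies are consistent and that the outputs at $g$ have run for a cycle. In the next phase $1$, exactly one gate $[P]$ gets value $1$, namely the one that describes layer $0$. The single record $\mathrm{next}(P)$ is then passed through layers $2$, $3$ and $0$. Layer $0$ is reset in the same step in which layer $2$ is set, and conversely. So from then on the processor is \emph{regular}, by which we mean the following.
\begin{quote}
The site displays exactly one record at each time. In each phase $0$ its sensors collect the records that its neighbours display during that phase. At the first step of the next phase $2$, it advances or keeps its record, as prescribed by $\mathrm{next}$.
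\end{quote}

\paragraph{Construction of the network $\TN$.}
Fix a breadth-first spanning tree of $G$ with root $\rho$. Give each site a gear and a processor. Place the motor at $\rho$, as the inputs of the gear there. The inputs of any other gear are eight outputs of the parent's gear, two of each colour, which are used for nothing else. The size of a processor does not depend on $D$, so a constant $D$ provides enough outputs for the processor and for all children. We obtain a threshold network $\TN$, laid out over $G$ with constant width.

Each output is unused, or is joined to one copy of a gate, or is an input of one gear. By~\eqref{e:balance}, all loads lie in $\{-1,0,1\}$ whenever the teeth of every gear are in some position.

We may designate a letter $\bot\in\Sigma$ as \emph{forbidden}. A run of $\TN$ is \emph{safe} if the following conditions hold at every site and every time.
\begin{enumerate}[label=(S\arabic*)]
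\item For some $i$, the teeth are in position $i$ and the inputs show $i$ or $i+1$.
\item The copies of the gates are consistent.
\item The site and a neighbour do not display records whose counters differ by $2$ modulo $4$.
\item The site does not display a record whose current letter is forbidden.
\end{enumerate}
The \emph{standard run} for a configuration $x$ starts as follows. The motor shows $-1$ and all gears are at rest. The copies are consistent, and the gates of value $1$ at site $g$ are $[2,m]$ and $[3,m]$, where $m=(0,x_g,x_g)$.

\begin{lemma}\label{l:standard}
The standard run satisfies \textup{(S1)--(S3)}. Each site $g$ advances infinitely often, and after $\tau$ advances its current letter is $F^\tau(x)_g$. If every site is within distance $r$ of $\rho$, then every site has advanced $\tau$ times by time $4(d+2)(R+1)^{r+1}\tau$.
\end{lemma}

\begin{proof}
To determine a gear at time $t+1$, the proof of Lemma~\ref{l:gear} uses its hypotheses only up to time $t$. We may therefore apply it to all gears simultaneously, by induction on time. This gives (S1), and shows that the outputs at depth $j$ run from time $0$ with pace $(R+1)^{j+1}$. Hence (S2) holds as well. Each processor starts in the state that a regular processor has in phase $3$, so it is regular from time $0$.

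Let $\tau_g$ count the advances of $g$. We claim that $|\tau_g-\tau_{g'}|\le1$ for adjacent sites, that the current letter of $g$ is $F^{\tau_g}(x)_g$, and that its previous letter is $F^{\tau_g-1}(x)_g$ if $\tau_g\ge1$. Suppose that this has held so far and that $g$ advances from $\tau$. Then $g$ has seen each neighbour $g'$ with $\tau_{g'}\in\{\tau,\tau+1\}$, and has obtained $\beta_{g'}=F^\tau(x)_{g'}$. Its new record is therefore correct. Since $\tau_{g'}$ never decreases, the bound on differences is preserved. This proves the claim and (S3).

Suppose that some site advances only finitely often, and choose such a site $g$ with the smallest final value $\tau$. Each neighbour eventually stays at $\tau$ or at $\tau+1$. The next collection of $g$ is then ready, a contradiction.

Finally, suppose that all sites have advanced at least $\tau$ times. While a site remains at $\tau$, each neighbour changes its record at most once. So at most $d$ of its subsequent collections fail to be ready, and it advances within $d+2$ cycles. A cycle lasts at most $4(R+1)^{r+1}$ steps.
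\end{proof}

\begin{lemma}\label{l:safe}
Let $G$ be a finite tree. If $\TN$ has a safe run, then $F$ has an orbit in which the forbidden letter never occurs.
\end{lemma}

\begin{proof}
By (S1), all loads lie in $\{-1,0,1\}$ and the motor runs with pace $1$. By Lemma~\ref{l:gear} and induction on the depth, all clocks run from some time on. By (S2), all processors are then regular from some time $t_0$ on.

Since $G$ is a tree, (S3) allows us to lift the counters at time $t_0$ to integers $\tau_g$ that differ by at most $1$ on adjacent sites. Increase $\tau_g$ whenever $g$ advances. A difference changes by at most $1$ in a step, so by (S3) it never reaches $\pm2$. As in the previous proof, all $\tau_g$ tend to infinity.

For large $\tau$, let $x(\tau)_g$ be the current letter of $g$ while $\tau_g=\tau$. This is also its previous letter while $\tau_g=\tau+1$. If $\tau$ is large enough, every advance from $\tau$ uses a collection made after $t_0$, and so $x(\tau+1)=F(x(\tau))$. By (S4), this orbit avoids the forbidden letter.
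\end{proof}

\paragraph{Alarms and anchors.}
We now pass to the majority rule and, at the same time, force unsafe runs to converge. Any added agents will influence the nodes they observe. We therefore arrange that they never change their opinions during a safe run.

\begin{lemma}\label{l:alarm}
The network $\TN$ can be extended to a social network $\SN$, laid out over $G$ with constant width and with no further one-way edges, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item there is a fixed labelling of the added agents that extends every safe run of $\TN$ to a run of $\SN$;
\item if $G$ is finite and $\TN$ has no safe run, then every run of $\SN$ converges.
\end{enumerate}
For finite $G$ the construction takes polynomial time.
\end{lemma}

\begin{proof}
\emph{Forbidden sets.} We first express safety by \emph{high sets}, which must never be entirely active, and \emph{low sets}, which must never be entirely inactive. Each instance of (S1) or (S2) concerns a set $X$ of constantly many nodes, and every labelling that it allows has exactly $|X|/2$ active nodes. Declare all subsets of $X$ of size $|X|/2+1$ to be both high and low. Declare a subset of size $|X|/2$ to be high unless it is the active set of an allowed labelling. This captures the condition exactly. Given (S2), conditions (S3) and (S4) are expressed by high sets of two positive copies and of one positive copy, respectively. Each site thus owns constantly many non-empty sets, contained in its own and adjacent groups.

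\emph{Alarms.} At each site $g$ add the following \emph{low nodes}: a detector for each of its low sets, a set $Y^0_g$ of $n_0$ nodes, and a clique $Z^0_g$ of $n_0$ nodes. Likewise add \emph{high nodes}: a detector for each of its high sets, a set $Y^1_g$ of $n_1$ nodes, and a clique $Z^1_g$ of $n_1$ nodes. Join each detector to the members of its set. Join every node of $Z^0_g$ to all of $Y^0_g$, to the low detectors of $g$, and to all of $Z^0_{g'}$ for each neighbour $g'$. Join the high nodes among themselves in the same way. Finally, join all of $Y^0_g$ to all nodes of $\TN$ at $g$, and join all of $Y^1_g$ to these nodes and to all low nodes at $g$. The thresholds are as follows.

\begin{center}
\begin{tabular}{ll}
Node & Threshold\\ \hline
node of $\TN$ & its old threshold plus the number of its low influencers\\
low detector & $n_0+1$\\
node of $Y^0_g$ & $n_0$\\
node of $Z^0_g$ & the number of its low influencers\\
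high detector & the size of its set\\
node of $Y^1_g$ & one more than the number of its influencers that are not high\\
node of $Z^1_g$ & $1$
\end{tabular}
\end{center}

Choose the constant $n_0\ge3$ larger than the total number of detectors and nodes of $\TN$ at any site and its neighbours. No threshold depends on $n_1$, so we can choose the constant $n_1$ to be at least twice every threshold. Call the resulting network $\TN^+$.

A low node is \emph{quiet} if it is active, and a high node is quiet if it is inactive. If all added nodes are quiet, then the nodes of $\TN$ follow their old rules. In that case the added nodes are all quiet one step later exactly when (S1)--(S4) currently hold.

\emph{Anchors.} Let the constant $n_2$ bound all degrees and group sizes of $\TN^+$. At each site add a set $U_g$ of $n_2$ agents and a clique $Q_g$ of $n_2+1$ agents, and join all of $U_g$ to all of $Q_g$. Consider a node of $\TN^+$ at $g$ with $\delta$ influencers and threshold $\theta$. It is joined to all of $Y^1_g$ or to all of $Z^1_g$, so $\delta\ge n_1\ge2\theta$. Join it to $\delta+1-2\theta$ members of $U_g$. This completes $\SN$, in which every agent follows the majority protocol.

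The node just considered now has $2\delta+1-2\theta$ influencers. If all of $U_g$ is active, a majority of them is active exactly when at least $\theta$ of the original $\delta$ are. To obtain (a), make all $U_g$ and $Q_g$ active and all low and high nodes quiet.

\emph{Proof of \textup{(b)}.} Consider any run of $\SN$. Each member of $Q_g$ adopts the majority opinion of $Q_g\cup U_g$. So $Q_g$ is unanimous at time $1$ and keeps its opinion $z_g$ forever. From time $2$ on, $U_g$ also has opinion $z_g$. We consider only these times. If $z_g=1$, the nodes at $g$ follow the rules of $\TN^+$. If $z_g=0$, they follow these rules with the two opinions exchanged.

A \emph{region} is a maximal connected set of sites with the same value $z_g$. Each region falls into one of three cases. We state them for $z_g=1$; for $z_g=0$, exchange the opinions.

\emph{Case 1: some high node of the region is active at some time.} At most one step later, a node of some $Z^1_g$ in the region is active. Two steps after that the whole clique is active, and it remains so. This spreads to all cliques $Z^1_g$ of the region, then to the high detectors and the sets $Y^1_g$, and then to all other nodes. So the region eventually has opinion $1$ throughout.

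\emph{Case 2: the high nodes of the region are always quiet, but some low node of the region is inactive at some time.} The only influencers of $Z^0_g$ in $\TN^+$ that are not low belong to $Y^1_g$, and they are inactive. So a node of $Z_g^0$ becomes inactive whenever one of its low influencers is inactive. As in Case~1, all cliques $Z^0_g$ of the region become inactive forever. By the choice of $n_0$, so do its low detectors and its sets $Y^0_g$, and then its nodes of $\TN$. Again the region is eventually constant.

\emph{Case 3: all low and high nodes of the region are always quiet.} Suppose that a site $g$ of the region has a neighbour $g'$ outside it, so that $z_{g'}=0$. Since $Z^1_g$ stays quiet, $Z^1_{g'}$ has opinion $0$. The region of $g'$ is therefore in Case~1 with the opinions exchanged, and $Z^0_{g'}$ eventually has opinion $0$. This makes $Z^0_g$ inactive, a contradiction. So the region is all of $G$, and the nodes of $\TN$ perform a safe run.

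If $\TN$ has no safe run, then every region is in Case~1 or Case~2, and the run converges.
\end{proof}

\paragraph{Turing machines.}
The last ingredient is a standard use of a step counter.

\begin{lemma}\label{l:tm}
There are a PSPACE-complete language $L$ and an alphabet $\Sigma$ containing a letter $\bot$ with the following property. From a word $w$ one can compute, in polynomial time, an automata network over $\Sigma$ on a finite path and a configuration $x$. If $w\in L$, then $\bot$ occurs in every orbit. If $w\notin L$, then $\bot$ does not occur in the orbit of $x$.
\end{lemma}

\begin{proof}
By padding, some PSPACE-complete language $L$ is decided by a deterministic machine $M_0$ that stays within its input cells. Define a machine $M$ on $|w|$ cells with three tracks: a read-only copy of $w$, a work track and a counter. The base of the counter is a constant, large enough that the range of the counter exceeds the running time of $M_0$.

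The machine $M$ works in rounds, each consisting of a fixed number of sweeps that turn only at the ends of the tape. In a round it performs one step of $M_0$ on the work track, leaving a rejecting configuration unchanged, and increments the counter. On overflow it restores the initial configuration of $M_0$ on $w$. It halts when it meets the accepting state of $M_0$. From any configuration, even one with a malformed work track, $M$ either halts or reaches an overflow. So if $w\in L$, it halts from every configuration. If $w\notin L$, it runs forever when properly initialised.

Use one site for each cell, and build the symbols of $w$ and the end markers into the local rules. A letter other than $\bot$ holds the work and counter symbols of the cell, together with either a state of $M$ or an arrow pointing towards the head. The pattern ``right arrows, then one state, then left arrows'' can be verified on adjacent cells and at the two ends. A site writes $\bot$ if it sees $\bot$, the halting state, or a violation of this pattern. Otherwise it follows $M$. Let $x$ encode the properly initialised machine.
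\end{proof}

\subsection{Simulation and hardness proofs}

\paragraph{Proof of Theorem~\ref{th:sim}.}
Build $\TN$ with no forbidden letter. By Lemma~\ref{l:standard} every standard run is safe, so by Lemma~\ref{l:alarm}(a) it extends to a run of $\SN$. For each site $g$, the initial labelling of $V_g$ depends only on $x_g$, and we take it as the encoding of $x_g$. We decode a group as the counter and the current letter of the record it displays. Lemma~\ref{l:standard} gives the property required by Definition~\ref{d:sim}. It also gives the time bound, once $c$ is at least the width of $\SN$ and at least $4(d+2)(R+1)$. The only one-way edges are those of the motor. \qed

\paragraph{Proof of Theorem~\ref{th:hard}.}
Given $w$, take the automata network and the configuration $x$ from Lemma~\ref{l:tm}. Forbid $\bot$, and build $\TN$ and $\SN$. Here $d=2$ and $\Sigma$ is fixed, so the width $c$ is an absolute constant. Numbering the agents group by group along the path shows that the bandwidth is at most $2c$. Let $f$ be the initial labelling of the standard run for $x$, extended as in Lemma~\ref{l:alarm}(a). Both $\SN$ and $f$ are computable in polynomial time.

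If $w\notin L$, then the standard run is safe by Lemmas~\ref{l:standard} and~\ref{l:tm}. So the motor turns forever in the run of $\SN$ from $f$, and this run does not converge.

If $w\in L$, then $\bot$ occurs in every orbit. By Lemma~\ref{l:safe}, $\TN$ has no safe run. By Lemma~\ref{l:alarm}(b), $\SN$ converges from every labelling, including $f$.

This reduces $L$ to \textsc{Convergence}, and its complement to \textsc{Convergence guarantee}. Since PSPACE is closed under complement, both problems are PSPACE-hard. \qed

\paragraph{Proof of Corollary~\ref{c:long}.}
For (a), apply the construction to a path of $p$ sites with $\rho$ at one end, a one-letter alphabet and no forbidden letter. Then $n=\Theta(p)$. By Lemma~\ref{l:gear}, each output phase of a gear, after the first, spans at least $R-1$ input phases. So the phases of the last clock eventually last at least $(R-1)^p$ steps, and the period of the standard run is at least as large.

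For (b), represent a universal Turing machine with a one-way infinite tape as an automata network on the infinite path, with the same rule at all sites other than $\rho=0$. Let it write the forbidden letter when it halts. The network $\SN$ is eventually periodic along the path, and so is the standard initial labelling for any finite input. Fix an agent of the motor. If the machine never halts, the standard run is safe and this agent has period four. If it halts, then $\SN$ follows the standard run until $\bot$ is displayed, and a high detector becomes active. As in Case~1 of the proof of Lemma~\ref{l:alarm}, opinion $1$ then spreads from site to site, and the agent is eventually constant. \qed

\section{Conclusions}\label{s:concl}

Sixteen one-way edges at one place suffice for an otherwise undirected majority network of bounded degree to simulate any automata network with a bounded alphabet on a connected graph of bounded degree. Checking convergence therefore stays PSPACE-complete even when the number of one-way edges, the degree and the bandwidth are all bounded by suitable constants. Distance from the one-way edges slows an agent down exponentially, but need not make it settle.

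Several questions remain. First, Proposition~\ref{p:three} covers degree three, while our hardness result needs a large constant degree. We have not located the threshold. Degree four, which includes the square grid, is the first open case. Second, we do not claim that sixteen is the least number of one-way edges that works at bounded degree. Third, our networks are not planar, and it would be interesting to know whether a planar construction exists. Finally, the gears need carefully prepared initial opinions. We do not know whether a bounded defect in a sparse network can sustain activity at all distances when the initial opinions are random.

\end{document}
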